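\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\ord}{\textsf{Order-Elements}}
\newcommand{\boxed1}{}
\renewcommand{\arraystretch}{1}
\newcommand{\panel}[1]{\par\medskip\noindent\fbox{\begin{minipage}{0.97\textwidth}#1\end{minipage}}\par\medskip}

\title{Optimal Dynamic Item Pricing for Two-Item Substitutes,\\
Multi-Demand Buyers, and One Arbitrary\\ Gross Substitutes Buyer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Buyers with known valuations visit a seller one at a time, in an unknown order, and break ties as they please. Cohen-Addad, Eden, Feldman and Fiat showed that if all buyers are unit demand, then item prices updated between visits achieve the optimal social welfare. They asked whether this holds for all gross substitutes valuations. We prove it for markets that mix three kinds of buyers: any number of gross substitutes buyers who want at most two items, any number of multi-demand buyers with arbitrary caps, and one buyer with an arbitrary gross substitutes valuation. Several buyers of the last kind are allowed if any two of them are identical or value disjoint sets of items. For integer valuations the prices are computed in polynomial time from value queries. The question for unrestricted gross substitutes markets remains open.
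\end{abstract}

\section{Introduction}

Walrasian prices support an optimal allocation, but they do not lead buyers to it. A buyer who is indifferent between several bundles may pick one that leaves too little for the others. For matching markets, Cohen-Addad, Eden, Feldman and Fiat~\cite{CEFF} overcame this by updating the prices after every visit. Their prices steer the next buyer, whoever she is, to an item that she receives in some optimal allocation.

Once buyers want two items, this is no longer enough. Consider four items $a,b,c,d$ and two buyers. Alice gains one unit of value for having $a$ or $b$, and another for having $c$ or $d$. Bob gains one unit for having $b$ or $c$, and another for having $d$ or $a$. The optimal welfare is $4$: one buyer gets $\{a,c\}$ and the other gets $\{b,d\}$. So each buyer receives each item in some optimal allocation. Yet if Alice buys $\{a,d\}$, the welfare is only $3$. Prices have to control which items are bought together, and they have to do so for all buyers at once.

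Whether this can be done in every market with gross substitutes valuations is the main question left open in~\cite{CEFF}. For markets with many buyers and distinct items, later work has concentrated on \emph{multi-demand} buyers, who add up the values of their best $k$ items~\cite{BEF,BBS,PX}. Alice and Bob are not of this kind, because for them it matters which items substitute for which.

Call a gross substitutes valuation a \emph{two-item} valuation if every set is worth as much as its best subset of at most two items. Examples are Alice and Bob, any couple of unit demand agents who shop together, and any weighted rank function of a matroid of rank two. Call a buyer \emph{simple} if her valuation is two-item or multi-demand.

\medskip
\noindent\textbf{Main Theorem:}
\emph{Consider a market with gross substitutes valuations in which any two buyers who are not simple either have the same valuation or value disjoint sets of items. Then there is a dynamic item pricing scheme that achieves the optimal social welfare under every arrival order and every tie breaking. For integer valuations, it runs in polynomial time given value queries.}
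\medskip

Unit demand buyers are simple, so this contains the main theorem of~\cite{CEFF}. There is no assumption on the number of buyers, the number of optimal allocations, or the ratio of supply to demand. We point out three consequences of the theorem and its proof.
\begin{itemize}
\item The question of~\cite{CEFF} has a positive answer for \emph{all} gross substitutes markets in which no buyer wants more than two items.
\item Such a market may also contain any number of multi-demand buyers with any caps, and any number of copies of one arbitrary gross substitutes buyer.
\item In an arbitrary gross substitutes market, the optimum can be reached if the seller knows the order of the non-simple buyers among themselves. She need not know when they come, or anything about the order of the others (Corollary~\ref{cor:order}).
\end{itemize}

The scheme perturbs Walrasian prices according to an ordering of the items. After splitting the market into irreducible parts, it builds the ordering from the cheapest item up, each time appending an item that misleads no buyer. The work lies in showing that such an item always exists.

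We do not settle the general question. In particular, two different non-simple buyers who compete for the same items are not covered. Appendix~\ref{app:limit} shows that our procedure can get stuck with two such buyers, each wanting three items.

\subsection{Related Work}

Gross substitutes valuations guarantee that Walrasian prices exist~\cite{KC,GS}. The failure of these prices under uncoordinated tie breaking was studied in~\cite{CEFF,HMRRV}. If the optimal allocation is unique, suitable static prices suffice~\cite{CEFF,PLW}. Berger, Eden and Feldman~\cite{BEF} showed that any valuation outside gross substitutes, together with suitable unit demand buyers, rules out optimal dynamic pricing. Hence the one arbitrary buyer in our theorem cannot be taken from a larger class.

For multi-demand markets, optimal dynamic prices were found in~\cite{BEF} for three buyers. B\'erczi, B\'erczi-Kov\'acs and Sz\"ogi~\cite{BBS} handled any number of buyers with cap two, assuming that every optimal allocation fills every cap. Pashkovich and Xie~\cite{PX} handled four buyers, caps up to three, and markets with at most two optimal allocations. These results are special cases of the Main Theorem, as is the general multi-demand problem posed in~\cite{BEF}.

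B\'erczi, Kakimura and Kobayashi~\cite{BKK} studied two buyers with matroid rank valuations, following a conjecture of D\"utting and V\'egh. They found optimal prices when one matroid is a partition matroid with classes of size at most two, and when both are strongly base orderable. Ezra, Feldman, Roughgarden and Suksompong~\cite{EFRS} treated submodular buyers and identical items. These results are incomparable with ours.

We borrow several ideas. Perturbing equilibrium prices by an ordering is the approach of~\cite{BBS,PX}, and our good orderings extend the adequate orderings of~\cite{BBS}. The passage from gross substitutes valuations to matroids is used in~\cite{BKK}, as is an extremal choice of bases to exclude cycles in an exchange graph. The new ingredient is the extension property of Lemma~\ref{lem:extend}.

\subsection{Paper Structure}

Section~\ref{sec:model} gives the model and the known facts that we use. Section~\ref{sec:scheme} presents the pricing scheme and proves that it is optimal, given a good ordering. Section~\ref{sec:order} shows how to compute such an ordering.

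\section{Model and Preliminaries}\label{sec:model}

There is a finite set $I$ of items and there are $n$ buyers. Buyer $i$ has a monotone valuation $v_i:2^I\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$, known to the seller. An \emph{allocation} gives the buyers disjoint sets $X_1,\dots,X_n$, and its welfare is $\sum_i v_i(X_i)$. We write $\OPT(S)$ for the largest welfare that can be obtained from the items in $S$. Given prices $p$, the \emph{demand} $D_i(p)$ is the family of sets $X$ that maximize the utility $v_i(X)-p(X)$, where $p(X)=\sum_{a\in X}p(a)$. We abbreviate $X\cup\{a\}$ and $X\setminus\{a\}$ to $X+a$ and $X-a$.

\medskip
\noindent\textbf{Dynamic Item Pricing Scheme:} As long as buyers remain:
\begin{enumerate}
\item The seller posts a nonnegative price for each unsold item. She knows which buyers remain, but not who comes next.
\item Some remaining buyer arrives, buys any utility-maximizing set of unsold items, and leaves.
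\end{enumerate}

Prices $p$ are \emph{safe for buyer $i$} if every $X\in D_i(p)$ is the bundle of $i$ in some optimal allocation. In that case $v_i(X)$ plus the optimum of the remaining market equals $\OPT(I)$. By induction, a scheme achieves the optimal welfare if its prices are always safe, in the remaining market, for the buyer who arrives.

\subsection{Classes of Valuations}

\noindent\textbf{Gross substitutes valuations.} Whenever $X\in D_i(p)$ and $p'\ge p$, some set in $D_i(p')$ contains $\{a\in X:p'(a)=p(a)\}$.

\smallskip
\noindent\textbf{Two-item valuations.} The valuation is gross substitutes, and $v(S)=\max\{v(X):X\subseteq S,\ |X|\le2\}$ for all $S$.

\smallskip
\noindent\textbf{Multi-demand valuations.} For some cap $k\ge1$, we have $v(S)=\max\{\sum_{a\in X}v(\{a\}):X\subseteq S,\ |X|\le k\}$ for all $S$. These valuations are gross substitutes, and $k=1$ gives unit demand.

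\smallskip
Gross substitutes valuations are submodular~\cite{GS}. Hence $v(S)$ depends only on the items of $S$ in the \emph{support} $\{a:v(\{a\})>0\}$. Two buyers \emph{value disjoint sets of items} if their supports are disjoint. All three classes are closed under deleting items, so the hypothesis of the Main Theorem continues to hold as buyers leave.

\subsection{Known Facts}

\begin{fact}\label{fact:gs}
Suppose that all valuations are gross substitutes.
\begin{enumerate}
\item[(a)] The prices $p(a)=\OPT(I)-\OPT(I-a)$ are Walrasian. In particular, every optimal allocation gives each buyer $i$ a set in $D_i(p)$~\cite{GS}.
\item[(b)] Every demand $D_i(p)$ is a generalized matroid~\cite{FY,Murota}. Consequently~\cite{Tardos}, if $\kappa$ is the largest size of a set in $D_i(p)$ and $\Delta$ is a set of at least $\kappa$ new elements, then the sets $X\cup Q$ with $X\in D_i(p)$, $Q\subseteq\Delta$ and $|X|+|Q|=\kappa$ are the bases of a matroid.
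\item[(c)] The marginal valuations $S\mapsto v_i(S\cup X)-v_i(X)$ are gross substitutes. For integer valuations, an optimal allocation, and a demanded set at given rational prices, can be found in polynomial time from value queries (see~\cite{PL}).
\end{enumerate}
\end{fact}

Let $(M_i)$ be a finite family of matroids on a set $E$, with rank functions $r_i$ and closure operators $\cl_i$. A \emph{base partition} is a partition $(B_i)$ of $E$ in which each $B_i$ is a basis of $M_i$. The following results are due to Edmonds and Nash-Williams; see~\cite[Chapters 41 and 42]{Schrijver}.

\begin{fact}\label{fact:matroid}
\leavevmode
\begin{enumerate}
\item[(a)] The sets $S\subseteq E$ that can be partitioned into independent sets, one from each $M_i$, are the independent sets of a matroid, called the union. They are exactly the sets $S$ with $\sum_i r_i(Y)\ge|Y|$ for all $Y\subseteq S$. Given independence oracles, one can find such a partition, or decide that there is none, in polynomial time.
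\item[(b)] If each $x_i\in\mathbb R^E$ is a convex combination of incidence vectors of bases of $M_i$, and $\sum_i x_i$ is the all-ones vector, then $(x_i)$ is a convex combination of incidence vectors of base partitions.
\end{enumerate}
\end{fact}

Call a matroid \emph{near-uniform} if, for some disjoint sets $F,L$ and some integer $r$, its bases are the sets $F\cup X$ with $X\subseteq L$ and $|X|=r$. This property is preserved by deletion and contraction, and so is having rank at most two.

\section{An Optimal Dynamic Pricing Scheme}\label{sec:scheme}

We describe the prices for one round in a market with gross substitutes valuations.

As long as some item $a$ has $\OPT(I-a)=\OPT(I)$, we remove it from $I$ and give it a price higher than the value of every set to every buyer. No one buys such an item, and an optimal allocation of the other items is optimal for the whole market. From now on $I$ denotes the remaining items, and we may assume that $m=|I|\ge1$. Put
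\[
p(a)=\OPT(I)-\OPT(I-a)>0\qquad(a\in I).
\]
Every optimal allocation now uses all of $I$, so by Fact~\ref{fact:gs}(a) it partitions $I$ into sets $X_i\in D_i(p)$. Conversely, every such partition is optimal, since it maximizes both the sum of the utilities and the sum of the payments.

Let $\kappa_i$ be the largest size of a set in $D_i(p)$. Let $\Delta$ be a set of $\sum_i\kappa_i\ge m$ new elements, called \emph{dummies}, and let $E=I\cup\Delta$. For $i\le n$, let $M_i$ be the matroid on $E$ obtained from $D_i(p)$ by Fact~\ref{fact:gs}(b). Let $M_{n+1}$ be the matroid on $E$ whose bases are the $m$-element subsets of $\Delta$.

Padding an optimal allocation to bases uses all but $m$ dummies, so a base partition exists. Conversely, dropping the dummies from any base partition gives an optimal allocation. Every permutation of $\Delta$ is an automorphism of every $M_i$. We refer to this as \emph{symmetry}.

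A basis of $M_i$ is \emph{feasible} if it is the $i$th part of some base partition. Given an ordering of $E$, the \emph{greedy basis} of $M_i$ is obtained by scanning the elements in order and keeping each one that preserves independence.

\begin{defn}[good ordering]
An ordering of $E$ is \emph{good} for a set $G$ of indices if the dummies are consecutive and the greedy basis of $M_i$ is feasible for every $i\in G$.
\end{defn}

The dummies stand for the option of buying fewer items. The seller cannot put a price on this option, which is why they must stay together.

Given a good ordering, let $q(a)$ be the position of item $a$ minus the position of the first dummy, and let $q=0$ on $\Delta$. Choose $\gamma>0$ no larger than any price $p(a)$, and no larger than any positive difference between two utilities of one buyer at $p$. For integer valuations $\gamma=1$ will do. The seller posts
\begin{equation}\label{eq:prices}
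p'(a)=p(a)+\epsilon\, q(a),\qquad\text{where }\ \epsilon=\frac{\gamma}{1+\sum_{b\in I}|q(b)|}.
\end{equation}

\panel{\textbf{[Running example]} For Alice and Bob from the introduction, $p$ is $1$ on every item and there are four dummies. The ordering $a,c,b,d,\Delta$ is good for both buyers: each has the greedy basis $\{a,c\}$. The posted prices of $a,c,b,d$ are $1-4\epsilon$, $1-3\epsilon$, $1-2\epsilon$ and $1-\epsilon$. The first buyer takes $\{a,c\}$ and leaves $\{b,d\}$ for the second.}

\begin{lem}\label{lem:prices}
If the ordering is good for a set $G$ of buyers, then the prices~\eqref{eq:prices} are positive and are safe for every buyer in $G$.
\end{lem}

\begin{proof}
By the choice of $\epsilon$, the prices are positive and $D_i(p')$ consists of the sets in $D_i(p)$ that minimize $q$. These are the sets $B\cap I$, where $B$ is a basis of $M_i$ of minimum $q$-weight. Each such $B$ is the greedy basis for some ordering along which $q$ is nondecreasing. That ordering differs from ours only by a permutation of $\Delta$. By symmetry, $B\cap I$ is the set of items in our greedy basis. For $i\in G$ this basis is feasible, so $B\cap I$ is the bundle of $i$ in an optimal allocation.
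\end{proof}

\begin{lem}\label{lem:simple}
If buyer $i$ is simple, then $M_i$ has rank at most two or is near-uniform.
\end{lem}

\begin{proof}
Since $p$ is positive, a two-item buyer demands only sets of size at most two, so $\kappa_i\le2$.

For the same reason, a multi-demand buyer with cap $k$ demands exactly the sets of size at most $k$ that maximize the sum of $u(a)=v_i(\{a\})-p(a)$. Let $\theta$ be the $k$th largest of the numbers $u(a)$ if at least $k$ of them are positive, and let $\theta=0$ otherwise. Let $F=\{a:u(a)>\theta\}$ and $L=\{a:u(a)=\theta\}$. The bases of $M_i$ consist of $F$ and any $\kappa_i-|F|$ further elements, taken from $L$ if $\theta>0$ and from $L\cup\Delta$ if $\theta=0$.
\end{proof}

The next theorem is proved in Section~\ref{sec:order}.

\begin{thm}\label{thm:order}
Let $(M_i)$ be matroids on $E$ that have a base partition. Let $\Delta\subseteq E$ be a possibly empty set whose permutations are automorphisms of every $M_i$. Let $G$ be a set of indices and let $i^*\in G$. Suppose that for each $i\in G-i^*$ the matroid $M_i$ is near-uniform or has rank at most two. Then there is an ordering that is good for $G$, and it can be found in polynomial time given independence oracles.
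\end{thm}

Nothing is assumed about $M_{i^*}$ or about the matroids outside $G$, apart from symmetry.

\begin{thm}\label{thm:round}
In any market with gross substitutes valuations, and for any buyer $i^*$, there are positive item prices that are safe for $i^*$ and for all simple buyers. For integer valuations they can be computed in polynomial time from value queries.
\end{thm}

\begin{proof}
Let $G$ consist of $i^*$ and the simple buyers, and combine Lemma~\ref{lem:simple}, Theorem~\ref{thm:order} and Lemma~\ref{lem:prices}.

For the running time, Fact~\ref{fact:gs}(c) gives the set $I$ and the integer prices $p$. The number $\kappa_i$ is the size of a demanded set after all prices are lowered by $1/(m+1)$. A set $X\cup Q$ with $X\subseteq I$ and $Q\subseteq\Delta$ is independent in $M_i$ if and only if $X$ has a superset in $D_i(p)$ of size at most $\kappa_i-|Q|$. To test this, raise all prices by $1/(m+1)$ and compute a demanded set for the marginal valuation given $X$. This yields a smallest superset of $X$ among those of highest utility at $p$. It remains to check its utility and its size.
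\end{proof}

\begin{proof}[Proof of the Main Theorem]
The hypothesis persists as buyers leave, so it suffices to find prices that are safe for all buyers. If all buyers are simple, Theorem~\ref{thm:round} provides them.

Otherwise, group the non-simple buyers by valuation and choose one representative from each group. The representatives have disjoint supports. Replace them by a single buyer $i^*$ whose valuation is the sum of theirs. This valuation is gross substitutes, because its demand is determined separately on each support. The optimal welfare is unchanged. Apply Theorem~\ref{thm:round} to the new market. Splitting the bundle of $i^*$ along the supports turns any optimal allocation of the new market into one of the original market, so the prices are safe for the simple buyers.

Suppose that a representative demands $X$. Choose a demanded set for each other representative. As the prices are positive, all these sets lie in the respective supports. Their union is demanded by $i^*$, so it is her bundle in an optimal allocation. Splitting it gives an optimal allocation in which the representative receives $X$. Finally, prices that are safe for one buyer are safe for any buyer with the same valuation, since the two can trade places.
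\end{proof}

\begin{cor}\label{cor:order}
In any market with gross substitutes valuations, dynamic item pricing achieves the optimal welfare if the seller knows the relative arrival order of the non-simple buyers.
\end{cor}

\begin{proof}
In each round apply Theorem~\ref{thm:round}, with $i^*$ the next of these buyers, or any buyer if none of them remains.
\end{proof}

\section{Computing a Good Ordering}\label{sec:order}

We now prove Theorem~\ref{thm:order}. We continue to call the indices buyers and the elements of $\Delta$ dummies.

Since a base partition exists, $\sum_i r_i(Y)\ge|Y|$ for every $Y\subseteq E$. Call $Y$ \emph{tight} if equality holds, and \emph{proper} if $Y\ne\emptyset,E$. By submodularity, the tight sets are closed under union and intersection.

Let $(B_i)$ be a base partition. Buyer $i$ is the \emph{owner} of the elements of $B_i$. For $a\notin B_i$, let $C_i(a)$ be the unique circuit of $M_i$ in $B_i+a$. The \emph{exchange graph} has vertex set $E$, and an arc $a\to y$ whenever $a\notin B_i$ and $y\in C_i(a)-a$ for some $i$. For any $Y\subseteq E$,
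\begin{equation}\label{eq:closed}
|B_i\cap Y|=r_i(Y)\quad\Longleftrightarrow\quad\text{no arc goes from $Y$ to $B_i\setminus Y$.}
\end{equation}
So $Y$ is tight exactly when no arc leaves it. In particular, there is no proper tight set exactly when the exchange graph is strongly connected.

A \emph{block} is either $\Delta$, if it is nonempty, or a single element outside $\Delta$. A \emph{prefix} is a sequence of distinct blocks, with the dummies listed in a fixed order. We identify a prefix $T$ with the ordered set of its elements, and write $T_i$ for the greedy basis of $M_i$ restricted to $T$. The prefix is \emph{viable} if, for every $i\in G$, the set $T_i$ is contained in a feasible basis of $M_i$. Different buyers may use different base partitions here. The empty prefix is viable, and a viable prefix that covers $E$ is a good ordering. The algorithm is given in Figure~\ref{fig:alg}.

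\begin{figure}[ht]
\panel{\ord\\
\textbf{Input:} Matroids $(M_i)$ on $E$, and sets $\Delta$ and $G$, as in Theorem~\ref{thm:order}.\\
\textbf{Output:} An ordering of $E$ that is good for $G$.
\begin{enumerate}
\item If $|E|\le1$ or $E=\Delta$, return any ordering.
\item If there is a proper tight set, choose one, $Y$, that contains all of $\Delta$ or none of it. Recursively order $Y$ for the restrictions $M_i|Y$, and $E\setminus Y$ for the contractions $M_i/Y$. Return the first ordering followed by the second.
\item Otherwise, start with the empty prefix. Repeatedly append any block that keeps the prefix viable, until it covers $E$. Return it.
\end{enumerate}}
\caption{The ordering algorithm.}\label{fig:alg}
\end{figure}

\panel{\textbf{[Running example]} The set $\{a,b,c,d\}$ is tight, so it can be placed before the dummies. Suppose that Step 3 starts with $a$. Item $d$ cannot come next, as Alice would take $\{a,d\}$. Neither can $b$, as Bob would take $\{a,b\}$. Item $c$ is acceptable for both.}

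Step 3 relies on the following lemma, which we prove in the next two subsections.

\begin{lem}[extension]\label{lem:extend}
Under the hypotheses of Theorem~\ref{thm:order}, suppose that $|E|\ge2$ and that there is no proper tight set. Then every viable prefix that does not cover $E$ can be extended by one block to a viable prefix.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
We use induction on $|E|$. In Step 1 every basis is feasible, either because it is the only one or by symmetry.

For Step 2, suppose that a proper tight set $Y$ contains some dummies but not all. Its images under the permutations of $\Delta$ are tight. So are their intersection $Y\setminus\Delta$ and their union $Y\cup\Delta$. Since $E\ne\Delta$, one of these two is proper. So $Y$ can be chosen as required.

As $Y$ is tight, any base partition of $E$ splits into base partitions for $(M_i|Y)$ and for $(M_i/Y)$. The other hypotheses pass to these minors as well. Conversely, any base partitions of the two smaller instances combine into one of $E$. In the returned ordering, the greedy basis of $M_i$ is the union of the greedy bases of $M_i|Y$ and $M_i/Y$. By induction it is feasible for every $i\in G$, and the dummies are consecutive.

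Step 3 succeeds by Lemma~\ref{lem:extend}.

There are $O(|E|)$ recursive calls, and tight sets are read off the exchange graph. To test whether $T_i$ lies in a feasible basis, we ask whether $E\setminus T_i$ can be partitioned into independent sets of $M_i/T_i$ and of the other matroids. The parts are then bases, by counting. This takes polynomial time by Fact~\ref{fact:matroid}(a).
\end{proof}

\subsection{Vetoes and Loose Elements}

Suppose that Lemma~\ref{lem:extend} fails for a viable prefix $T$. Buyer $k\in G$ \emph{vetoes} an element $a\notin T$ if, after the block of $a$ is appended, her greedy set lies in no feasible basis. By assumption, every element outside $T$ is vetoed by someone. A veto by $k$ means the following.
\begin{itemize}
\item If $a\notin\Delta$, then $T_k+a$ is independent in $M_k$ and lies in no feasible basis.
\item If $a\in\Delta$, then $T\cap\Delta=\emptyset$, and appending $\Delta$ adds some number $h_k\ge1$ of dummies to $T_k$. By symmetry, $T_k$ together with \emph{any} $h_k$ dummies is independent and lies in no feasible basis.
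\end{itemize}

For each buyer $k$ who vetoes something, we define a set $Z_k$ that contains everything she vetoes. There are three types of such buyers. For all other buyers, put $Z_k=\emptyset$.

\medskip
\noindent\textbf{Type A: $k=i^*$ or $T_k=\emptyset$.} Let $Z_k$ be the set of elements that $k$ vetoes.

\medskip
\noindent\textbf{Type B: $M_k$ is near-uniform and $k$ is not of type A.} If $M_k$ had a coloop $e$, then $E-e$ would be a proper tight set. So the bases of $M_k$ are all the $\kappa$-element subsets of some set $L$. Since $k$ vetoes something, $|T_k|<\kappa$, and therefore $T_k=T\cap L$.

The feasible bases of $M_k$ are the subsets of $L$ whose complements are bases of the union of the other matroids. There is at least one. Hence they are the bases of a matroid $N_k$ on $L$, namely a restriction of the dual of that union. It has rank $\kappa$, and $T_k$ is independent in it.

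Let $Z_k$ be the $N_k$-closure of $T_k\cup\Delta$ if $k$ vetoes the dummies, and the $N_k$-closure of $T_k$ otherwise. It contains every element that $k$ vetoes. Its rank is less than $|T_k|+h_k\le\kappa$ in the first case, and is $|T_k|<\kappa$ in the second. Thus
\begin{equation}\label{eq:typeB}
\text{every feasible basis of $M_k$ has an element outside $Z_k\cup T$.}
\end{equation}

\medskip
\noindent\textbf{Type C: all remaining buyers who veto something.} Here $M_k$ has rank at most two, and $T_k$ is neither empty nor a basis. So the rank is two, $T_k=\{t_k\}$ for some element $t_k$, and $T\subseteq\cl_k(t_k)$. Consider the submodular function
\[
\varphi(Y)=\sum_{i\ne k}r_i(Y)-|Y|.
\]
We have $\varphi(\emptyset)=0$. For proper $Y$ we have $\varphi(Y)\ge1-r_k(Y)\ge-1$, because $Y$ is not tight.

If $k$ vetoes $a$, then $\{t_k,a\}$ is a basis that is not feasible. Its complement cannot be partitioned into independent sets of the other matroids, since by counting these would be bases. By Fact~\ref{fact:matroid}(a), some $Y\subseteq E\setminus\{t_k,a\}$ has $\varphi(Y)=-1$.

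The minimizers of $\varphi$ among the subsets of $E-t_k$ are closed under intersection. Let $Y_k$ be the smallest one, and let $Z_k=E\setminus Y_k$. Then $\varphi(Y_k)=-1$, and $Z_k$ contains $t_k$ and every element that $k$ vetoes. For any base partition $(B_i)$,
\begin{equation}\label{eq:typeC}
|B_k\cap Y_k|=|Y_k|-\sum_{i\ne k}|B_i\cap Y_k|
=1+\sum_{i\ne k}\bigl(r_i(Y_k)-|B_i\cap Y_k|\bigr)\ge1 .
\end{equation}

\medskip
We now fix a base partition for the rest of the proof:
\begin{equation}\label{eq:choice}
(B_i)\ \text{ maximizes }\ \sum_i|B_i\cap Z_i|\ \text{ subject to }\ T_{i^*}\subseteq B_{i^*}.
\end{equation}
The constraint can be met because $T$ is viable. Let $H$ be the exchange graph of $(B_i)$. It is strongly connected.

An element $y\in B_i$ is \emph{loose} if $y\notin T\cup Z_i$. A loose element is vetoed by someone, but not by its owner.

A buyer $k$ of type C is \emph{jammed} if $B_k$ contains an element $c_k\in Z_k\setminus\cl_k(t_k)$. By~\eqref{eq:typeC}, we then have $B_k=\{b_k,c_k\}$ with $b_k\in Y_k$. Let $J$ be the set of jammed buyers.

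We repeatedly use the fact that a circuit cannot have exactly one element outside a flat.

\begin{lem}\label{lem:swap}
Let $k\notin J$ and $a\notin B_k$. If $C_k(a)$ contains an element vetoed by $k$, then $H$ has an arc from $a$ to a loose element of $B_k$.
\end{lem}

\begin{proof}
\emph{Type A.} Here $T_k\subseteq B_k$. Since $T_k$ spans $T$, we have $B_k\cap T=T_k$. Put $A=T_k\cup(B_k\cap Z_k)$. All elements of $B_k\setminus A$ are loose, so it suffices to rule out $C_k(a)\subseteq A+a$. Suppose that this inclusion holds. Note that $B_k\cap Z_k\subseteq\Delta$, because $T_k+y$ lies in the feasible basis $B_k$ for every $y\in B_k$.

If $C_k(a)$ contains no dummy vetoed by $k$, then $C_k(a)\subseteq T_k+a$, and the vetoed element in it is $a$. But then $T_k+a$ is independent, a contradiction.

Otherwise $k$ vetoes the dummies and $C_k(a)$ contains a dummy $d$. Then $A=T_k\cup(B_k\cap\Delta)$ and $|B_k\cap\Delta|<h_k$. So there are dummies $d'\notin B_k$, and $A+d'$ is independent for each of them. In particular $a$ is not a dummy, and $d\in B_k$. Fix one such $d'$. By symmetry $C_k(a)-d+d'$ is a circuit, so $d'\in\cl_k(A+a)=\cl_k(A)$. This is again a contradiction.

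\emph{Type B.} Vetoed elements are not loops, so $a$ is not a loop of $M_k$. Hence $C_k(a)=B_k+a$, and~\eqref{eq:typeB} applies.

\emph{Type C.} Every element vetoed by $k$ lies in $Z_k\setminus\cl_k(t_k)$. As $k$ is not jammed, $B_k$ has no element in this set. So $a$ is vetoed and lies outside $\cl_k(t_k)$. The circuit $C_k(a)$ has a second element $y\notin\cl_k(t_k)$. Then $y\notin T$ and $y\notin Z_k$, so $y$ is loose.
\end{proof}

If no buyer is jammed, this lemma lets each loose element pass to a buyer who vetoes it, in exchange for another loose element. These exchanges close a cycle and improve on~\eqref{eq:choice}. The next subsection makes this precise and deals with jammed buyers, at whom such a chain may end.

\subsection{Jammed Buyers}

For $j\in J$, a \emph{$j$-gate} is an arc of $H$ that leaves $Y_j$. Since $|B_j\cap Y_j|=1$, equation~\eqref{eq:typeC} gives $|B_i\cap Y_j|=r_i(Y_j)$ for all $i\ne j$. By~\eqref{eq:closed}, every $j$-gate therefore ends at $c_j$. The element $c_j$ is not loose, so an arc into a loose element is never a gate.

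For $K\subseteq J$, let $H_K$ be the graph obtained from $H$ by deleting all $j$-gates with $j\in K$. Every vertex is considered to reach itself.

\begin{lem}\label{lem:reach}
Suppose that $a$ is vetoed by a buyer other than its owner, as is the case when $a$ is loose. Then $a$ reaches some $c_l$ with $l\in J$ in the graph $H_J$.
\end{lem}

\begin{proof}
Let $k$ veto $a$, where $a\notin B_k$. If $k\notin J$, Lemma~\ref{lem:swap} gives an arc from $a$ to a loose element of $B_k$. If $k\in J$, then $C_k(a)$ has a second element outside $\cl_k(t_k)$. If this element is $c_k$, we are done: the arc $a\to c_k$ is not a gate, because $a\notin Y_k$. If it is $b_k$, then $b_k$ is loose.

So either we are done, or we have an arc $a\to y$ with $a\in Z_k\setminus B_k$ and with $y\in B_k$ loose. In the second case, repeat the argument from $y$. If this never stops, we obtain a directed cycle $\Gamma$ of such arcs, all of whose vertices are loose.

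Write $\chi$ for incidence vectors, and put
\[
x_i=\chi_{B_i}+\frac1{|\Gamma|}\sum_{(a\to y)\in\Gamma:\ y\in B_i}(\chi_a-\chi_y).
\]
Each $x_i$ is a convex combination of $B_i$ and the bases $B_i+a-y$. Since $\Gamma$ is a cycle, $\sum_i x_i$ is the all-ones vector. Since $\Gamma$ avoids $T$, the vector $x_{i^*}$ equals $1$ on $T_{i^*}$. By Fact~\ref{fact:matroid}(b), $(x_i)$ is a convex combination of base partitions, and all of them satisfy the constraint in~\eqref{eq:choice}.

Each arc $a\to y$ of $\Gamma$ with $y\in B_i$ has $a\in Z_i$ and $y\notin Z_i$. Hence $\sum_i x_i(Z_i)=\sum_i|B_i\cap Z_i|+1$. So one of these base partitions has a larger value than $(B_i)$, a contradiction.
\end{proof}

\begin{lem}\label{lem:b}
The set $J$ is nonempty. For every $j\in J$, the element $b_j$ reaches some $c_l$ with $l\in J$ in the graph $H_J$.
\end{lem}

\begin{proof}
Suppose that $J=\emptyset$. Some buyer $k$ vetoes some element $e$. If $e\notin B_k$, let $a=e$. Otherwise let $a$ be the tail of an arc into $e$, which exists as $H$ is strongly connected and $|E|\ge2$. In both cases $e\in C_k(a)$, so Lemma~\ref{lem:swap} gives a loose element. Lemma~\ref{lem:reach} then shows that $J\ne\emptyset$ after all.

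Now let $j\in J$, and take a path in $H$ from $b_j$ to $c_j$. It leaves $Y_j$, so it uses a gate. Let $e\to c_l$ be its first gate. The part of the path up to $e$ lies in $H_J$. By Lemma~\ref{lem:reach}, it is enough to reach a loose element from this part. We consider the following cases.
\begin{itemize}
\item $e\in T$. Then $e\in\cl_l(t_l)$. The circuit $C_l(e)$ contains $c_l\notin\cl_l(t_l)$, so it also contains $b_l$, and $b_l\notin\cl_l(t_l)$. Thus $e\to b_l$ is an arc into a loose element.
\item $e$ is vetoed by a buyer other than its owner. Then Lemma~\ref{lem:reach} applies to $e$ itself.
\item $e$ is vetoed by its owner $k$, and $k\in J$. Then $e\in B_k\cap Z_k$, so $e=c_k$ and we are done.
\item $e$ is vetoed by its owner $k$, and $k\notin J$. Then $e\ne b_j$, so $e$ has a predecessor $a$ on the path. We have $a\notin B_k$ and $e\in C_k(a)$. Lemma~\ref{lem:swap} gives an arc from $a$ to a loose element.
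\end{itemize}
The cases are exhaustive, since every element outside $T$ is vetoed.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extend}]
Consider the sets $K\subseteq J$ with the following property: for every $j\in J$, the element $b_j$ reaches some $c_l$ with $l\in K$ in the graph $H_K$. By Lemma~\ref{lem:b}, the set $J$ has this property and the empty set does not. Let $K$ be an inclusion-minimal set that has it.

If $c_j$ reached $c_l$ in $H_K$ for distinct $j,l\in K$, then $K-j$ would have the property too, because $H_K$ is a subgraph of $H_{K-j}$. So this does not happen.

Fix $j\in K$, and take a path in $H$ from $c_j$ to $t_j$. Every arc missing from $H_K$ ends at some $c_l$ with $l\in K$. So a final segment of this path, possibly the whole path, leads in $H_K$ from some $c_l$ with $l\in K$ to $t_j$.

Since $\{t_j,c_j\}$ is a basis of $M_j$ and $t_j\notin B_j$, there is an arc $t_j\to b_j$. It is not a gate, as it does not end at any of the elements $c_i$. From $b_j$ there is a path in $H_K$ to some $c_{l'}$ with $l'\in K$. Thus $c_l$ reaches $c_{l'}$ in $H_K$, which forces $l'=l$.

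It follows that $H_K$ contains a walk from $b_j$ through $c_l$ to $t_j$. But $b_j\in Y_j$ and $t_j\notin Y_j$, and no arc of $H_K$ leaves $Y_j$. This contradiction proves the lemma.
\end{proof}

\appendix

\section{No Extension Lemma for Two Buyers of Rank Three}\label{app:limit}

Take the ten elements $x_1,\dots,x_4,t_1,\dots,t_4,u_1,u_2$ and no dummies. Alice's bases consist of one element from each of $\{x_1,\dots,x_4\}$, $\{t_1,u_1\}$ and $\{t_2,u_2\}$. Bob's bases consist of one element from each of $\{x_1,\dots,x_4\}$, $\{t_3,u_1\}$ and $\{t_4,u_2\}$. For $h=1,\dots,4$ there is one more buyer, whose bases are $\{x_h\}$ and $\{t_h\}$.

One base partition gives $\{t_1,t_2,x_3\}$ to Alice, $\{u_1,u_2,x_4\}$ to Bob, and $x_1,x_2,t_3,t_4$ to the other four buyers. Its exchange graph contains the cycles
\[
x_1\to x_3\to t_3\to u_1\to t_1\to x_1,\qquad
x_2\to x_4\to t_4\to u_2\to t_2\to x_2,\qquad
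x_3\to x_4\to x_3 ,
\]
so there is no proper tight set. Another base partition gives $\{u_1,u_2,x_2\}$ to Alice, $\{t_3,t_4,x_1\}$ to Bob, and $t_1,t_2,x_3,x_4$ to the others.

These two partitions show that the prefix $t_1,t_2,t_3,t_4,u_1,u_2$ is viable for all six buyers. However, Alice vetoes $x_1$ and $x_2$, while Bob vetoes $x_3$ and $x_4$. So the prefix cannot be extended. This limits the method, and is not a counterexample to the existence of optimal dynamic prices.

\end{document}
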